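# Kernels, Copulas and Nearest Neighbours: A Short Proof of a Corrected Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nearest neighbour statistic of Gavioli-Akilagun, Wood and Quinzan (2026), which compares the conditional copulas of two samples through their kernel mean embeddings. Their main theorem gives a rate of convergence for this statistic. We show that the theorem is false as stated, so that no proof at full strength exists, and we give a short proof of a corrected version under the same hypotheses. With $k$ neighbours, the term $k^{-4}$ must be replaced by a term between $k^{-1}$ and $k^{-1/2}$, depending on the smoothness of the kernel. A term for the variation of the copula in the confounders must also be added. Counterexamples show that both corrections are needed. When the embedded copulas are Hölder continuous, we recover the original bound for exactly those choices of $k$ for which it is valid. The proof uses a Taylor expansion, the Efron–Stein inequality and elementary counts of neighbours.

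## 1 Introduction

The dependence of an outcome $Y$ on a covariate $X$, given confounders $Z$, need not stay the same over time. Conditional copulas are a natural way to monitor it, since they separate dependence from the marginal distributions. Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, measure a change by an integrated squared distance $Q$ between embedded conditional copulas. They estimate it by a statistic $\hat Q$ built from ranks among $k=k_n$ nearest neighbours. Their Theorem 3.8 asserts that

$$
|\hat Q-Q|=\mathcal O_{\mathbb P}(r_n),\qquad r_n=\frac{k}{\sqrt n}+\frac1{k^4}+\Big(\frac kn\Big)^{\beta/d_0}+\frac{(\log n)^{\beta/\alpha}}{n^2}.\tag{1}
$$

Here $\beta$ is the Hölder exponent of the conditional marginals, while $d_0$ and $\alpha$ describe the dimension and the tails of $Z$.

This assertion fails already for independent uniform variables and the Gaussian kernel. With $k\asymp n^{1/10}$ the error is then of order $n^{-1/10}$, whereas $r_n\asymp n^{-2/5}$. In this work we therefore prove a corrected bound (Theorem 3.4), deduce consistency and conditions under which (1) does hold (Corollary 3.6), and show that the corrections cannot be avoided (Proposition 3.7).

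### 1.1 Related work

The only earlier argument for this statistic that we know of is that of GWQ. It splits $\hat Q$ into six sums and approximates each in two stages. It then colours the edges of the squared neighbour graph by Vizing's theorem, applies Hoeffding's inequality to each colour class, and imports a distance bound from Roudaki et al. (2026). We keep the statistic in one piece and need none of these three results.

Our tools are standard. Póczos et al. (2012) compare ranks with exact copula samples inside a Lipschitz kernel, and Alquier et al. (2020) study such pseudo-observations with smoother kernels. Bénézet et al. (2024) and Chatterjee et al. (2024) apply the Efron–Stein inequality to nearest neighbour statistics of conditional distributions. The cone lemma and the approximation argument for consistency are due to Stone (1977). Azadkia and Chatterjee (2021) and Deb et al. (2020) anticipated, for their own statistics, that convergence could be arbitrarily slow without smoothness. Our example of this follows the classical constructions in Devroye et al. (1996, Chapter 7).

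### 1.2 Notation

We put $[n]=\{1,\dots,n\}$, and $B(z,r)$ is a closed Euclidean ball. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the kernel, the dimension and the constants in the assumptions, but never on $n$ or $k$.

## 2 Preliminaries

In this section we fix the two objects from which $Q$ is built.

### 2.1 Conditional copulas

Consider two laws for $(X,Y,Z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, indexed by $s\in\{1,2\}$. Under law $s$, let $P_s$ be the distribution of $Z$, and let $F_{s,z}$ and $G_{s,z}$ be the distribution functions of $X$ and $Y$ given $Z=z$. As in GWQ, these are continuous. The *conditional copula* $\mathcal C_{s,z}$ is the law of $(F_{s,z}(X),G_{s,z}(Y))$ given $Z=z$.

### 2.2 Kernel mean embeddings

Let $K$ be a fixed positive definite kernel on $[0,1]^2$, with reproducing kernel Hilbert space $\mathcal H_K$.

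**Definition 2.1 (Order of a kernel).** Regard $K$ as a function on $[0,1]^4$. It has *order* $0$ if it is Lipschitz, and *order* $\gamma\in(0,1]$ if it has a $\gamma$-Hölder gradient.

GWQ assume a bounded first derivative, so their kernels have order $0$. The Gaussian kernel has order $1$. For a kernel of any order, the *mean embeddings*

$$m_s(z)=\int K(\cdot,u)\,\mathrm d\mathcal C_{s,z}(u)\in\mathcal H_K$$

are uniformly bounded. If $U\sim\mathcal C_{s,z}$ and $U'\sim\mathcal C_{s',z'}$ are independent, the reproducing property gives

$$\mathbb E K(U,U')=\langle m_s(z),m_{s'}(z')\rangle.\tag{2}$$

## 3 Methodology

In this section we write the statistic in a compact form and state our results. All proofs are in Appendix B.

### 3.1 Problem statement

Let $I_1=[\eta]$ and $I_2=[n]\setminus[\eta]$, where $\min(\eta,n-\eta)\asymp n$. We observe independent triples $(X_i,Y_i,Z_i)$, which follow law $s$ when $i\in I_s$. The target is

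$$Q=\tfrac12\int q\,\mathrm d(P_1+P_2),\qquad q(z)=\|m_1(z)-m_2(z)\|^2 .$$

### 3.2 Estimation via $k$-nearest neighbours

The statistic is defined for $2\le k\le\min(\eta,n-\eta)$. For $i\in[n]$, let $N_i^s\subseteq I_s$ index the $k$ points of sample $s$ nearest to $Z_i$, and put $N_i=N_i^1\cup N_i^2$. GWQ do not specify how ties are broken. We attach independent uniform marks $\xi_j$ to the observations and prefer the smaller value of $|\xi_j-\xi_i|$, as in Devroye et al. (1994). For $j\in N_i^s$ the local rank vector is

$$\hat U_{ij}=\frac1k\sum_{t\in N_i^s}\big(\mathbf 1_{\{X_t\le X_j\}},\mathbf 1_{\{Y_t\le Y_j\}}\big).$$

Put $a_i=1/(2|I_s|)$ for $i\in I_s$. For $j\ne l$, put $c_{jl}=1/(k(k-1))$ if $j$ and $l$ belong to the same sample, and $c_{jl}=-1/k^2$ otherwise. Put $c_{jj}=0$. The statistic $\hat T_1+\hat T_2-\hat T_3$ of GWQ is then

$$\hat Q=\sum_{i=1}^n a_ih_i,\qquad h_i=\sum_{j,l\in N_i}c_{jl}K(\hat U_{ij},\hat U_{il}).$$

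The weights satisfy

$$\sum_i a_i=1,\qquad |N_i|=2k,\qquad \sum_{l\in N_i}|c_{jl}|=\frac2k\quad(j\in N_i).\tag{3}$$

### 3.3 Consistency and rates

We take the following three assumptions from GWQ.

**Assumption 3.1 (Small balls).** The measures $P_1,P_2$ have a common support $\mathcal S$. For some $d_0>0$, both satisfy $P_s(B(z,r))\gtrsim r^{d_0}$ for all $z\in\mathcal S$ and $0<r\le1$.

**Assumption 3.2 (Hölder marginals).** For some $\beta>0$, both $s$, and all $z,z'\in\mathcal S$,
$$\|F_{s,z}-F_{s,z'}\|_\infty+\|G_{s,z}-G_{s,z'}\|_\infty\lesssim\|z-z'\|^\beta.$$

**Assumption 3.3 (Proportional measures).** $P_1(A)\asymp P_2(A)$, uniformly over Borel sets $A$.

Assumption 3.1 is the small-ball condition in the form required by the distance lemma that GWQ invoke. Their printed wording imposes it throughout a single ball of $\mathbb R^d$, together with a tail bound. Appendix B.5 covers that reading too. Their causal assumptions are not needed.

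None of these conditions restricts how the copula varies with $z$. We measure this variation by

$$\omega_n=\sum_{i=1}^n a_i\,\mathbb E\Big[\frac1k\sum_{s=1}^2\sum_{j\in N_i^s}\|m_s(Z_j)-m_s(Z_i)\|\Big].$$

**Theorem 3.4 (Rate of convergence).** *Let $K$ have order $\gamma\in[0,1]$, and suppose that Assumptions 3.1 and 3.2 hold. Then*

$$\mathbb E|\hat Q-Q|\lesssim\frac1{\sqrt k}+\Big(\frac kn\Big)^{\beta/d_0}+\omega_n.\tag{4}$$

*If Assumption 3.3 also holds, then*

$$\mathbb E|\hat Q-Q|\lesssim\frac1{\sqrt n}+\frac1{k^{(1+\gamma)/2}}+\Big(\frac kn\Big)^{\beta/d_0}+\omega_n.\tag{5}$$

To obtain an explicit rate we need one condition that GWQ do not impose.

**Assumption 3.5 (Hölder embeddings).** $\|m_s(z)-m_s(z')\|\lesssim\|z-z'\|^\beta$ for both $s$ and all $z,z'\in\mathcal S$.

**Corollary 3.6 (Consistency; the original bound).** *Let $K$ have order $\gamma$, and suppose that Assumptions 3.1–3.3 hold.*

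*(i) If $k\to\infty$ and $k/n\to0$, then $\mathbb E|\hat Q-Q|\to0$.*

*(ii) Under Assumption 3.5 we have $\omega_n\lesssim(k/n)^{\beta/d_0}$. Hence (1) holds whenever $k^{-(1+\gamma)/2}\lesssim r_n$, and in particular whenever $k\gtrsim n^{1/(3+\gamma)}$.*

Under Assumption 3.5, the choice $k\asymp n^{2\beta/(2\beta+d_0)}$ gives the rate $n^{-\beta/(2\beta+d_0)}$ for all $\beta$ and $d_0$. GWQ announce this rate for $d_0\le2\beta$, with a different choice of $k$. For kernels of order $1$, the choice $k\asymp n^{\beta/(\beta+d_0)}$ improves it to $n^{-1/2}+n^{-\beta/(\beta+d_0)}$.

**Proposition 3.7 (Necessity of the corrections).** *Each of the following occurs for laws satisfying all the distributional and causal assumptions of GWQ. In (i) and (ii), Assumption 3.5 holds as well.*

*(i) For the Gaussian kernel, $Q=0$ but $k\hat Q$ converges in probability to a negative constant whenever $k\to\infty$ and $k=o(\sqrt n)$.*

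*(ii) Given $\gamma\in[0,1]$, there are a kernel of order $\gamma$ and a $c>0$ such that $\mathbb P(Q-\hat Q\ge ck^{-(1+\gamma)/2})\ge c$ for all $n$ and $k$.*

*(iii) Given sequences with $k\to\infty$, $k/n\to0$ and $0<\varepsilon_n\to0$, there is a fixed pair of laws for which, with the Gaussian kernel, $|\hat Q-Q|$ is not $\mathcal O_{\mathbb P}(\varepsilon_n)$.*

By part (ii), the condition $k^{-(1+\gamma)/2}\lesssim r_n$ in Corollary 3.6 is also necessary for (1) to hold for all kernels of order $\gamma$ and all admissible laws. Taking $\gamma>0$ small shows that the exponent $1/2$ in (4) cannot be raised for the class of continuously differentiable kernels. By part (iii), under the original assumptions alone, (1) fails for *every* choice of $k$ with $r_n\to0$.

## 4 Discussion

The statistic of GWQ is consistent under their assumptions, but it has two biases which (1) does not reflect. First, ranks among $k$ points are not independent draws from the copula. In the original proof, the bias of a colour class is bounded by its size divided by $\eta k^2$. The classes must together cover on the order of $\eta k^2$ triples, so these bounds add up to a constant and do not give $k^{-4}$. Second, a neighbour $j$ of $i$ follows the copula at $Z_j$, and smooth marginals do not make this close to the copula at $Z_i$.

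Our results concern $Q$ as a distance between conditional copulas. Reading it as a change in the causal mechanism requires further conditions, as Appendix A shows.

# Supplementary materials

## A Necessity of further conditions for a causal reading

Theorem 3.3 and Proposition 3.4 of GWQ link conditional copulas to the law of $Y$ under $do(X=x,Z=z)$. These statements also need correction. Let $X$, $Z$ and $\epsilon$ be independent, with $Z$ uniform on $[0,1]$ and $\epsilon\sim\mathcal N(0,1)$, and consider three models.

- **Model A:** $X\sim\mathcal N(0,1)$ and $Y=X+\epsilon$.
- **Model B:** $X\sim\mathcal N(0,4)$ and $Y=X+\epsilon$.
- **Model C:** $X\sim\mathcal N(0,1)$ and $Y=X+1+\epsilon$.

Models A and B share the interventional law $\mathcal N(x,1)$, but their copulas are Gaussian with correlations $1/\sqrt2$ and $2/\sqrt5$. Models A and C share a copula, but their interventional laws differ. So neither equality implies the other.

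The following does hold, almost everywhere, when the interventional law is the conditional law of $Y$ given $(X,Z)$. If the law of $X$ given $Z$ is unchanged, equal mechanisms give equal laws of $(X,Y)$ given $Z$, and hence equal copulas. If the law of $Y$ given $Z$ is also unchanged, the converse holds, because the marginals and the copula determine the joint law.

## B Proofs

### B.1 External results

**Lemma B.1 (Efron–Stein; Boucheron et al., 2013, Chapter 3).** *If a function of independent variables changes by at most $b_j$ when only its $j$-th argument is changed, then its variance is at most $\frac12\sum_jb_j^2$.*

The next lemma is not needed for (4). We include its proof in order to cover ties.

**Lemma B.2 (Stone, 1977).** *Among finitely many points of $\mathbb R^d$, with ties broken by marks as in Section 3.2, any given point is one of the $k$ nearest neighbours of at most $C_dk$ points.*

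*Proof.* Call the point $Z_j$. Cover $\mathbb R^d\setminus\{Z_j\}$ by a number, depending only on $d$, of cones with apex $Z_j$ in which all angles are below $\pi/3$. Among any $k$ points of one cone, one that is farthest from $Z_j$ is strictly closer to all $k$, itself included, than to $Z_j$. So fewer than $k$ points of each cone have $j$ as a neighbour. For points located at $Z_j$, apply the same argument to the marks on either side of $\xi_j$. ∎

### B.2 Proof of Theorem 3.4

Let $\mathcal F$ be generated by all the $Z_j$ and their marks. Given $\mathcal F$, the neighbourhoods are fixed and the pairs $(X_j,Y_j)$ are independent. For $j\in I_s$ put

$$U_j=\big(F_{s,Z_j}(X_j),G_{s,Z_j}(Y_j)\big),\qquad M_j=m_s(Z_j).$$

By (2), $\mathbb E[K(U_j,U_l)\mid\mathcal F]=\langle M_j,M_l\rangle$ for $j\ne l$. We compare $\hat Q$ with

$$\bar Q=\sum_ia_i\sum_{j,l\in N_i}c_{jl}\langle M_j,M_l\rangle .$$

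**Step 1: the conditional mean.** Let $\delta_i$ be the maximum of $\|F_{s,Z_j}-F_{s,Z_t}\|_\infty+\|G_{s,Z_j}-G_{s,Z_t}\|_\infty$ over $s$ and $j,t\in N_i^s$. Fix distinct $j,l\in N_i$, and write $\mathbb E_*$ for expectation given $\mathcal F$, $(X_j,Y_j)$ and $(X_l,Y_l)$. Put $V=(\hat U_{ij},\hat U_{il})$ and $\bar V=\mathbb E_*V$.

Under this conditioning, each of the four coordinates of $V$ is an average of $k$ independent indicators. Apart from those indexed by $j$ or $l$, each indicator has mean within $\delta_i$ of the matching coordinate of $(U_j,U_l)$. For instance, $\mathbb E_*\mathbf 1_{\{X_t\le X_j\}}=F_{s,Z_t}(X_j)$. Therefore

$$\mathbb E_*\|V-\bar V\|^2\le\frac1k,\qquad\|\bar V-(U_j,U_l)\|\lesssim\delta_i+\frac1k .$$

For $\gamma>0$, expand $K$ to first order about $\bar V$. The linear term has mean zero, so

$$|\mathbb E_*K(V)-K(\bar V)|\lesssim\mathbb E_*\|V-\bar V\|^{1+\gamma}\le k^{-(1+\gamma)/2}.$$

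For $\gamma=0$ the same bound follows from the Lipschitz property. In either case $|K(\bar V)-K(U_j,U_l)|\lesssim\delta_i+1/k$. Taking expectations given $\mathcal F$ and summing with (3), we obtain

$$\big|\mathbb E[\hat Q\mid\mathcal F]-\bar Q\big|\lesssim k^{-(1+\gamma)/2}+\sum_ia_i\delta_i.\tag{6}$$

**Step 2: the conditional variance.** Changing $(X_j,Y_j)$ affects $h_i$ only if $j\in N_i$. In that case the terms containing $\hat U_{ij}$ have total absolute weight $4/k$, and every other rank vector moves by at most $1/k$ in each coordinate. Since $K$ is bounded and Lipschitz, $h_i$ changes by $\mathcal O(1/k)$. Thus $\hat Q$ changes by $\mathcal O(w_j)$, where

$$w_j=\frac1k\sum_{i:\,j\in N_i}a_i .$$

We have $w_j\le1/k$ and $\sum_jw_j=2$, so Lemma B.1 gives

$$\operatorname{Var}(\hat Q\mid\mathcal F)\lesssim\sum_jw_j^2\le\frac2k.\tag{7}$$

**Step 3: averaging over the confounders.** In the $i$-th inner sum of $\bar Q$, replace $M_j$ by $m_s(Z_i)$ for every $j\in N_i^s$ and both $s$. That sum becomes exactly $q(Z_i)$. By (3) and the boundedness of the embeddings, the expected total error of this replacement is $\mathcal O(\omega_n)$. Moreover, $\sum_ia_iq(Z_i)$ has mean $Q$ and variance $\mathcal O(1/n)$. Hence

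$$\mathbb E|\bar Q-Q|\lesssim\omega_n+n^{-1/2}.\tag{8}$$

It remains to bound $\mathbb E\delta_i$. Put $\rho_i=\min\{1,\max_{j\in N_i}\|Z_j-Z_i\|\}$, so that $\delta_i\lesssim\rho_i^\beta$ by Assumption 3.2. Since $1-e^{-1/k}\ge1/(2k)$, every binomial variable $L$ satisfies

$$\mathbb P(L<k)\le\mathbb Ee^{1-L/k}\le e^{1-\mathbb EL/(2k)}.\tag{9}$$

Given $Z_i$, and for $r\le 1$, the number of $j\in I_s\setminus\{i\}$ with $Z_j\in B(Z_i,r)$ is binomial with mean $\gtrsim nr^{d_0}$, by Assumption 3.1. If $\rho_i>r$, this number is below $k$ for some $s$. So, for a constant $c>0$,

$$\mathbb E\rho_i^\beta\lesssim\int_0^1r^{\beta-1}e^{-cnr^{d_0}/k}\,\mathrm dr\lesssim\Big(\frac kn\Big)^{\beta/d_0}.\tag{10}$$

Combining (6), (7), (8) and (10) proves (4).

**Step 4: the sharper bound.** The same four estimates give (5) once we show that, under Assumption 3.3,

$$\mathbb E\sum_jw_j^2\lesssim\frac1n.\tag{11}$$

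Fix $j\in I_s$ and distinct $i,i'\in[n]\setminus\{j\}$. The event $\{j\in N_i\cap N_{i'}\}$ depends only on the points in the pool $I_s\cup\{i,i'\}$. At the cost of a constant factor in its probability, we may suppose that $Z_i$ and $Z_{i'}$ have law $P_s$. The pool is then exchangeable.

On this event, $j$ is among the $k+2$ nearest neighbours in the pool of both $i$ and $i'$. By Lemma B.2, only $\mathcal O(k)$ of the $\asymp n$ points in the pool have $j$ as such a neighbour. Exchangeability gives $\mathbb P(j\in N_i\cap N_{i'})\lesssim(k/n)^2$, and in the same way $\mathbb P(j\in N_i)\lesssim k/n$. Consequently

$$\mathbb Ew_j^2\lesssim\frac1{k^2n^2}\sum_{i,i'\in[n]}\mathbb P(j\in N_i\cap N_{i'})\lesssim\frac{1+k+k^2}{k^2n^2}\lesssim\frac1{n^2},$$

which proves (11). ∎

### B.3 Proof of Corollary 3.6

*Proof of part (i).* It suffices to show that $\omega_n\to0$. Fix $\varepsilon>0$. Since $\mathcal H_K$ is separable, there are bounded Lipschitz maps $g_s:\mathbb R^d\to\mathcal H_K$ within $\varepsilon$ of $m_s$ in $L^2(P_s)$. Put $e_s(z)=\|m_s(z)-g_s(z)\|$. For a constant $C_g$ depending on these maps, the triangle inequality gives

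$$\omega_n\le\mathbb E\sum_s\sum_{j\in I_s}w_je_s(Z_j)+\sum_{i,s}a_i\,\mathbb Ee_s(Z_i)+C_g\sum_ia_i\,\mathbb E\rho_i .$$

The first term is $\mathcal O(\varepsilon)$ by Cauchy–Schwarz and (11). The second is $\mathcal O(\varepsilon)$ by Assumption 3.3. The third tends to zero by (10). ∎

*Proof of part (ii).* The embeddings are bounded and Hölder, so $\omega_n\lesssim\sum_ia_i\mathbb E\rho_i^\beta$. Now apply (10), (5) and Markov's inequality. Finally, $k\gtrsim n^{1/(3+\gamma)}$ implies $k^{-(1+\gamma)/2}\lesssim k/\sqrt n$. ∎

### B.4 Proof of Proposition 3.7

In all three examples, and in both samples, $X$ and $Z$ are independent and uniform on $[0,1]$. The outcome $Y$ is a function of $X$, $Z$ and independent noise, and is uniform given $Z$. The assumptions of GWQ therefore hold, under either reading of the small-ball condition, for all $\alpha,\beta>0$ and $d_0\ge1$. We take the Gaussian kernel to be $e^{-\|u-v\|^2}$.

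*Proof of part (i).* In both samples let $Y$ be independent of $(X,Z)$, so that $Q=0$. Given $\mathcal F$, the $X$-ranks and $Y$-ranks in $N_i^1$ and $N_i^2$ form four independent uniform permutations. Put

$$\theta_k=\frac1{k^2}\sum_{u,v\in[k]}e^{-(u-v)^2/k^2}.$$

These Riemann sums converge to some $\theta\in(0,1)$. The corresponding average over $u\ne v$ is $\theta_k-(1-\theta_k)/(k-1)$. The kernel factorises over the two coordinates, so

$$\mathbb E[\hat Q\mid\mathcal F]=2\Big(\theta_k-\frac{1-\theta_k}{k-1}\Big)^2-2\theta_k^2=-\frac{4\theta(1-\theta)+o(1)}k .$$

By (7) and (11), $\hat Q-\mathbb E[\hat Q\mid\mathcal F]=\mathcal O_{\mathbb P}(n^{-1/2})$. Hence $k\hat Q\to-4\theta(1-\theta)$ in probability. ∎

*Proof of part (ii).* The law of $Z$ plays no role in this example. Let $Y=X+\frac12\pmod 1$ in the first sample and $Y=X$ in the second. Take

$$K(u,v)=f(u)f(v),\qquad f(u)=|\cos\pi(u_2-u_1)|^{1+\gamma}.$$

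This kernel is positive definite and has order $\gamma$. Since $f=0$ under the first copula and $f=1$ under the second, $Q=1$.

Let $L_i\sim\operatorname{Bin}(k,\frac12)$ count the $j\in N_i^1$ with $X_j<\frac12$. For each point of $N_i^1$, the $Y$-rank minus the $X$-rank is $k-L_i$ or $-L_i$. So $f(\hat U_{ij})=1$ on $N_i^2$, while on $N_i^1$ it takes the single value

$$\tau_i=|\cos(\pi L_i/k)|^{1+\gamma}\asymp|L_i/k-\tfrac12|^{1+\gamma}.$$

Thus $h_i=(1-\tau_i)^2\le1-\tau_i$, and $Q-\hat Q\ge T:=\sum_ia_i\tau_i$.

The variable $L_i/k-\frac12$ has second moment $1/(4k)$ and fourth moment at most $3/(16k^2)$. By Hölder's inequality, its $p$-th absolute moment is $\asymp k^{-p/2}$ for $1\le p\le4$. Hence $\mathbb ET\asymp k^{-(1+\gamma)/2}$, and $\mathbb ET^2\le\sum_ia_i\mathbb E\tau_i^2\lesssim(\mathbb ET)^2$. The Paley–Zygmund inequality $\mathbb P(T\ge\frac12\mathbb ET)\ge(\mathbb ET)^2/(4\mathbb ET^2)$ finishes the proof. ∎

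*Proof of part (iii).* Let $A\subseteq[0,1]$ be a Borel set, to be chosen below. In the first sample put $Y=X$ if $Z\in A$, and $Y=1-X$ otherwise. In the second sample exchange the two rules. Then $Q=\Delta$, the squared distance between the embeddings of the uniform laws on the two diagonals of the square. We have $\Delta>0$, because the Gaussian kernel embeds probability measures injectively (Sriperumbudur et al., 2010).

Let $p_i$ be the average of the $2k$ labels $\mathbf 1_A(Z_j)$, $j\in N_i$. Up to $\mathcal O(1/k)$, the $i$-th inner sum of $\bar Q$ equals

$$\Big\|\frac1k\sum_{j\in N_i^1}M_j-\frac1k\sum_{j\in N_i^2}M_j\Big\|^2=\Delta(2p_i-1)^2 .$$

Here $\delta_i=0$, so (6) and (7) give, uniformly in $A$,

$$\mathbb E\Big|Q-\hat Q-\Delta\sum_i4a_ip_i(1-p_i)\Big|\lesssim k^{-1/2}.\tag{12}$$

For $\nu\ge1$ put $J_\nu=[2^{-\nu},2^{1-\nu})$ and

$$\Gamma_\nu=\{i:Z_j\in J_\nu\text{ for all }j\in N_i\},\qquad T_\nu=\sum_{i\in\Gamma_\nu}4a_ip_i(1-p_i).$$

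The variable $T_\nu$ depends on $A$ only through $A\cap J_\nu$. Let $T_\nu^\circ$ be the same sum with the labels replaced by independent fair coins. For coins, $\mathbb E(2p_i-1)^2=1/(2k)\to0$. Also $\sum_{i\in\Gamma_\nu}a_i\to2^{-\nu}$ in probability, by (10) and the law of large numbers. So $T_\nu^\circ\to2^{-\nu}$ in probability. Choose $n_1<n_2<\cdots$ such that, at $n=n_\nu$,

$$\mathbb P(T_\nu^\circ>2^{-\nu-1})\ge\tfrac34,\qquad\varepsilon_n+k^{-1/2}\le4^{-\nu}.$$

Fix $n=n_\nu$. The distances between pairs of sample points are almost surely distinct. Truncating every $Z_j$ to $b-1$ binary digits therefore leaves $\Gamma_\nu$ and all the $N_i$ unchanged with probability tending to one as $b\to\infty$. The $b$-th digits are independent fair coins, independent of these truncations.

Let $A\cap J_\nu$ consist of the points of $J_\nu$ whose $b_\nu$-th digit is $1$. For $b_\nu$ large enough, the preceding paragraph gives $\mathbb P(T_\nu>2^{-\nu-1})\ge\frac12$. Doing this for every $\nu$ defines $A$. By (12) and Markov's inequality, at $n=n_\nu$,

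$$\mathbb P\big(Q-\hat Q>\Delta2^{-\nu-2}\big)\ge\tfrac12-\mathcal O(2^{-\nu}).$$

Since $2^{-\nu}/\varepsilon_{n_\nu}\to\infty$, the error is not $\mathcal O_{\mathbb P}(\varepsilon_n)$. ∎

### B.5 The printed form of the small-ball condition

Keep Assumptions 3.2 and 3.3, and replace Assumption 3.1 by the wording of GWQ. For each $s$, the small-ball bound now holds at all points of one ball of $\mathbb R^d$, and $P_s(\|Z-z_s\|\ge t)\lesssim e^{-Ct^\alpha}$, where $z_s$ is the centre of that ball. We show that (10) holds with an extra term $(k/n)^{1/2}$. Theorem 3.4 and the bound on $\omega_n$ then hold with the same extra term. It is at most $k/\sqrt n$, so the conclusions of Corollary 3.6 about consistency and about (1) are unchanged.

For small $r$ the fixed ball contains $\gtrsim r^{-d}$ disjoint balls of radius $r$, so $d_0\ge d$. Let $H$ be a unit lattice cube, and put $\pi_H=\mathbb P(Z_i\in H)$. For $r\le1$, divide $H$ into $\mathcal O(r^{-d})$ cells $E$ of diameter at most $r$. By (9) and Assumption 3.3,

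$$\mathbb P(Z_i\in E,\ \rho_i>r)\lesssim\sum_sP_s(E)e^{-cnP_s(E)/k}\lesssim\frac kn .$$

Consequently, for $0<b<d$,

$$\mathbb E\rho_i^b\lesssim\sum_H\int_0^1r^{b-1}\min\Big(\pi_H,\frac{k}{nr^d}\Big)\mathrm dr\lesssim\Big(\frac kn\Big)^{b/d}\sum_H\pi_H^{1-b/d}.$$

The last sum is finite by the tail bound. Take $b=\beta$ if $\beta<d$, and $b=d/2$ otherwise. Since $\rho_i\le1$ and $d_0\ge d$, this gives $\mathbb E\rho_i^\beta\lesssim(k/n)^{\beta/d_0}+(k/n)^{1/2}$. ∎
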